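# The Price of an Evolving Expert: Information gain bounds for Matérn models on changing linear features

Claude

*Autonomous unpublished manuscript*

## Abstract

The BO-Muse framework of Gupta et al. (2023) attributes the speed of a human-AI team to the expert's small information gain, while allowing the expert's features to change between batches. We show that these changes can remove almost all of the advantage. Consider a Matérn-$\nu$ model on $m<d$ orthonormal linear features of $[0,1]^d$, with the features changing arbitrarily. For every $\nu$, its worst-case accumulated information gain has at least the growth exponent of a fixed model in dimension $d-(d-m)/2^m$. For $\nu\le1$, this dimension is correct up to an additive $4m+4$. On a suitable finite domain, the construction also gives a regret lower bound for a well-specified expert who explores at least twice as widely as the standard confidence radius, whatever experiments the AI adds. The proofs rest on new bounds for the minimal distance problem between points and flats of any codimension.

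## 1 Introduction

An expert designing experiments rarely attends to every variable. They work with a few features and reconsider these as the study proceeds. BO-Muse (Gupta et al., 2023) includes both behaviors in a model of human-AI Bayesian Optimization (BO). The AI uses a generic kernel on all $d$ variables, and the expert uses a kernel on $m$ evolving features.

The acceleration predicted by that analysis comes from the expert's information gain. To control it, Gupta et al. (2023, Appendix A.3) take the worst case over the individual models that the expert uses. This treats the expert's problem as $m$-dimensional. However, an observation that resolves uncertainty under today's features may say little under tomorrow's. We ask how much of the reduction from $d$ to $m$ dimensions can really be guaranteed.

For Matérn kernels on arbitrarily changing orthonormal linear features, we contribute:

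- A lower bound showing that at most $(d-m)/2^m$ dimensions are saved, for every smoothness $\nu$. With $m\ge\log_2d$ features, less than one dimension is saved.
- An upper bound showing that at least $d/2^m-4m-4$ dimensions are saved when $\nu\le1$.
- An example in which every model used by the expert is well specified, yet the team has linear regret. The same expert would have sub-linear regret with any one of these models held fixed.
- The exponent $(1-2^{-m})d+O(m)$ for the minimal distance problem with flats of codimension $m$ in $\mathbb R^d$.

## 2 Background

### 2.1 Bayesian Optimization with changing models

The analysis of GP-UCB bounds a sum of posterior variances by one log-determinant (Srinivas et al., 2010), which requires a fixed kernel. For a Matérn-$\nu$ kernel in dimension $D$, the maximum information gain of $S$ observations is $S^{D/(2\nu+D)}$ up to logarithmic factors (Vakili et al., 2021; Janz et al., 2026).

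Changing length-scales can be handled through nested function spaces (Berkenkamp et al., 2019). A finite library of kernels can be handled by summing over its members (Ziomek et al., 2025; Ketabati Augustinsson and Bridges, 2026). Neither approach saves a dimension here. Our spaces are not nested, and a library of feature subspaces at resolution $\delta$ has about $\delta^{-m(d-m)}$ members, which corresponds to dimension $m+m(d-m)\ge d$.

### 2.2 The minimal distance problem

Choose points in a cube and a flat through each, so that every point is at distance at least $\delta$ from all the other flats. For lines in the plane, Cohen et al. (2025) proved that there are at most $\delta^{-3/2-o(1)}$ points. Pohoata (2026) matched this using totally real number fields, and announced work on higher-dimensional analogues. For lines in $\mathbb R^3$, Maldague et al. (2025) obtained a power saving over $\delta^{-3}$. For lines in $\mathbb R^d$, Hunter et al. (2026) gave constructions with exponent $d-O(1/\log d)$.

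Our construction nests Pohoata's at $m$ scales. For lines it gives exponent $d-2^{1-d}$.

Our upper bound borrows the rescaling and the comparison of coarse and fine incidence counts from Cohen et al. (2025). It is also related to the bound for matching vector families of Bhowmick et al. (2013). The new ingredients are a potential on singular values and a coarse count obtained from a random subspace. The latter is in the spirit of the classical slicing and projection arguments (Mattila, 1995).

## 3 The Human Optimization Model

Fix integers $1\le m<d$, a smoothness $\nu>0$ and a noise level $\sigma>0$. Let $k_\nu$ be the Matérn kernel with unit variance and a fixed length-scale. A *feature matrix* is a matrix $A\in\mathbb R^{m\times d}$ with orthonormal rows. In batch $s$ the expert uses the kernel $K_{A_s}$, where
$$K_A(\mathbf x,\mathbf x')=k_\nu(|A(\mathbf x-\mathbf x')|).$$
The reproducing kernel Hilbert space (RKHS) of $K_A$ consists of the functions $G(A\mathbf x)$ with $G$ in the Sobolev space $H^{\nu+m/2}(\mathbb R^m)$.

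Write $\sigma_A^2(\mathbf x\mid\mathbf x_1,\dots,\mathbf x_t)$ for the posterior variance under $K_A$ with noise variance $\sigma^2$. The *evolving information gain* is
$$\Gamma_S=\sup\ \frac12\sum_{s=1}^S\ln\left(1+\sigma^{-2}\sigma_{A_s}^2(\mathbf x_s\mid\mathbf x_1,\dots,\mathbf x_{s-1})\right),$$
with the supremum over all designs $\mathbf x_s\in[0,1]^d$ and feature matrices $A_s$.

Requiring all $A_s$ to be equal gives the usual maximum information gain, $\hat\gamma_S=S^{m/(2\nu+m)+o(1)}$. The AI's kernel $k_\nu(|\mathbf x-\mathbf x'|)$ has $\breve\gamma_S=S^{d/(2\nu+d)+o(1)}$.

## 4 Framework

### 4.1 The teaming protocol

The team maximizes $f^\star$ on $\mathbb X\subseteq[0,1]^d$, starting without data. In batch $s$ the expert proposes
$$\hat{\mathbf x}_s\in\operatorname{argmax}_{\mathbf x\in\mathbb X}\ \hat\mu_{s-1}(\mathbf x)+\hat\beta_s^{1/2}\hat\sigma_{s-1}(\mathbf x),$$
using the posterior under $K_{A_s}$. The AI proposes $\breve{\mathbf x}_s$. Both designs are evaluated with conditionally $\sigma$-sub-Gaussian noise, and both results are shared. Only the better design counts toward regret:
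$$R_S=\sum_{s\le S}\Big(\max_{\mathbb X}f^\star-\max\{f^\star(\hat{\mathbf x}_s),f^\star(\breve{\mathbf x}_s)\}\Big).$$
When the expert's confidence intervals are valid, the standard argument gives $R_S=O\big((S\,\Gamma_S\max_s\hat\beta_s)^{1/2}\big)$. Thus $\Gamma_S$ is the quantity that the analysis needs.

### 4.2 Information Gain and Regret Bounds

Define
$$D_-=d-\frac{d-m}{2^m},\qquad D_+=\min\{d,\ (1-2^{-m})(d+4m+4)\}.$$
Then $m<D_-\le D_+\le D_-+4m+4$.

**Theorem 1.** *As $S\to\infty$:*

*(a) For every $\nu>0$, $\ \Gamma_S\ge S^{D_-/(2\nu+D_-)-o(1)}$.*

*(b) For $\nu\le1$, $\ \Gamma_S\le S^{D_+/(2\nu+D_+)+o(1)}$. For $\nu>1$, the same bound holds with $d$ in place of $D_+$.*

So $\Gamma_S$ always exceeds $\hat\gamma_S$ by a power of $S$, and the worst individual model does not bound it. For $\nu\le1$ and large $d$, one evolving feature saves about half of the dimensions, two save a quarter, and three save an eighth.

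The loss also appears in the regret itself. Let
$$\hat w=1+\sqrt{2\hat\gamma_{2S}+4\ln S},\qquad\breve w=1+\sqrt{2\breve\gamma_{2S}+4\ln S}$$
be the standard confidence radii.

**Theorem 2.** *Fix $\nu>0$ and $0<D<D_-$. There is $c>0$ such that, for every large $S$ and every $b\ge2\hat w$, there are a finite domain $\mathbb X$, a deterministic sequence of feature matrices and an objective $f^\star$ with the following properties. The objective has norm at most $1$ in the RKHS of every $K_{A_s}$ and in that of the AI's kernel. Suppose $\hat\beta_s^{1/2}\ge b$ for $s>S/2$. Then, with probability at least $1-1/S$:*

*(a) Whichever policy the AI follows, at least $S/3$ of the expert's proposals are suboptimal by at least $c\min\{1,\,bS^{-\nu/(2\nu+D)}\}$.*

*(b) If the AI runs GP-UCB with $\breve\beta_s^{1/2}\ge\max\{b,2\breve w\}$ for $s>S/2$, then*
$$R_S\ge\frac c3\min\left\{S,\ b\,S^{(\nu+D)/(2\nu+D)}\right\}.$$

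With $b=2\hat w$ and $D$ close to $D_-$, this is linear whenever $mD_->4\nu^2$. For example, take $\nu=5/2$, $m=3$ and $d=10$. An expert who holds any one of the models fixed guarantees $R_S\le S^{7/8+o(1)}$ with high probability. The evolving expert, with the same trade-off parameter, gives $R_S=\Omega(S)$.

Both theorems follow from a geometric statement. Here $|A_j(\mathbf x_i-\mathbf x_j)|$ is the distance from $\mathbf x_i$ to the flat $\mathbf x_j+\ker A_j$.

**Theorem 3.**

*(a) Fix $0<D<D_-$. For every small $\delta$ there are $N=\lceil\delta^{-D}\rceil$ points $\mathbf x_j\in[0,1]^d$ and feature matrices $A_j$ with*
$$|A_j(\mathbf x_i-\mathbf x_j)|\ge\delta\tag{1}$$
*for all $i\ne j$. There is also a point $\mathbf x^\star\in[0,1]^d$ with $|A_j(\mathbf x^\star-\mathbf x_i)|\ge c_0$ for all $i,j$, where $c_0>0$ does not depend on $\delta$.*

*(b) Let $0<\delta\le1$. If $N$ points of $[0,1]^d$ and $N$ feature matrices satisfy (1) for all $i<j$, then $N\le C(d,m)\,\delta^{-D_+}$.*

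All proofs are in the appendix. For intuition, one feature measured to precision $\delta$ isolates a cap of radius $\delta^{1/2}$ on a paraboloid. Inside that cap, a second feature isolates a region of radius $\delta^{3/4}$. After $m$ features the radius is $\delta^{1-2^{-m}}$. Part (b) says that no other arrangement improves the resulting exponent by more than $O(m)$.

## 5 Conclusion

Using few features in every batch does not make an expert's problem low-dimensional. For Matérn models on arbitrarily changing linear features, the guaranteed saving is at most $d/2^m$ dimensions, and this is accurate up to $O(m)$ when $\nu\le1$. An $m$-dimensional guarantee for BO-Muse therefore needs further assumptions, for instance on how the features change.

## References

- Abbasi-Yadkori, Y. (2012). *Online Learning for Linearly Parametrized Control Problems.* PhD thesis, University of Alberta.
- Berkenkamp, F., Schoellig, A. P., Krause, A. (2019). No-regret Bayesian optimization with unknown hyperparameters. *JMLR*.
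- Bhowmick, A., Dvir, Z., Lovett, S. (2013). New bounds for matching vector families. *STOC*.
- Bombieri, E., Iwaniec, H. (1986). On the order of $\zeta(1/2+it)$. *Ann. Scuola Norm. Sup. Pisa*.
- Cohen, A., Pohoata, C., Zakharov, D. (2025). Lower bounds for incidences. *Invent. Math.* arXiv:2409.07658.
- Eaton, M. L. (1989). *Group Invariance Applications in Statistics.* IMS.
- Gupta, S., Shilton, A., et al. (2023). BO-Muse: A human expert and AI teaming framework for accelerated experimental design. arXiv:2303.01684.
- Hunter, Z., Pohoata, C., Verstraete, J., Zhang, S. (2026). Large point-line matchings and small Nikodym sets. arXiv:2601.19879.
- Janz, D., Akhavan, A., Tsybakov, A. B. (2026). Maximum effective dimension and information gain. arXiv:2608.24450.
- Ketabati Augustinsson, E., Bridges, R. A. (2026). No-regret Bayesian optimization with finite-library input-warped kernels. arXiv:2609.02993.
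- Maldague, D., Wang, H., Zakharov, D. (2025). Heilbronn's triangle problem in three dimensions. Preprint.
- Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press.
- Pohoata, C. (2026). The sharp exponent for the minimal distance problem. arXiv:2607.20422.
- Srinivas, N., Krause, A., Kakade, S., Seeger, M. (2010). Gaussian process optimization in the bandit setting. *ICML*.
- Vakili, S., Khezeli, K., Picheny, V. (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.
- Ziomek, J., Adachi, M., Osborne, M. A. (2025). Time-varying Gaussian process bandits with unknown prior. *AISTATS*.

## A Appendix

### A.1 Mathematical Preliminaries

Put $n=d-m$ and $e(t)=e^{2\pi\mathrm it}$. Matrix norms are operator norms. The symbol $\lesssim$ hides constants that depend only on the fixed parameters. We use four standard facts.

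**Posterior variance.** For a kernel with RKHS $\mathcal H$,
$$\sigma^2(\mathbf x\mid\mathbf x_1,\dots,\mathbf x_t)=\max\Big\{g(\mathbf x)^2:\ \|g\|_{\mathcal H}^2+\sigma^{-2}\sum_ig(\mathbf x_i)^2\le1\Big\}.\tag{2}$$

**Confidence intervals** (Abbasi-Yadkori, 2012, Chapter 3). Fix a kernel and $f$ with $\|f\|_{\mathcal H}\le1$. Under any adaptive design, with probability at least $1-\eta$, all $t$ and $\mathbf x$ satisfy
$$|\mu_t(\mathbf x)-f(\mathbf x)|\le\big(1+\sqrt{2\gamma_t+2\ln(1/\eta)}\big)\sigma_t(\mathbf x).$$

**Double large sieve** (Bombieri and Iwaniec, 1986, Lemma 2.4). Let $(p_i)$ and $(q_j)$ be finite families in $\mathbb R^K$ with $|p_{ik}|\le P_k$ and $|q_{jk}|\le Q_k$. If $|a_i|,|b_j|\le1$, then
$$\Big|\sum_{i,j}a_ib_je(p_i\cdot q_j)\Big|^2\le C_K\,E_pE_q\prod_k(1+P_kQ_k).$$
Here $E_p$ counts the pairs $(i,i')$ with $|p_{ik}-p_{i'k}|\le1/Q_k$ for all $k$. Likewise $E_q$ counts the pairs $(j,j')$ with $|q_{jk}-q_{j'k}|\le1/P_k$ for all $k$.

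**Random orthogonal matrices** (Eaton, 1989, Chapter 7). If $a+b<K$, an $a\times b$ block $Z$ of a uniformly random $K\times K$ orthogonal matrix has density proportional to $\det(I-Z^{\rm T}Z)^{(K-a-b-1)/2}$ on $\|Z\|<1$. In particular, the density is bounded.

### A.2 The Construction

*Proof of Theorem 3(a).* Let $\mathcal O\subset\mathbb R$ be the ring of integers of a totally real number field of large fixed degree $r$. The *size* of an element is the largest absolute value of its conjugates. Lattice point counting gives $\asymp M^r$ elements of size at most $M$, of which $\asymp M^{r-1}$ have trace zero. A nonzero element of size at most $M$ has absolute value at least $M^{1-r}$, because its norm is a nonzero integer.

On $\mathcal O^n$, the form $\langle\xi,\xi'\rangle=\operatorname{Tr}(\xi\cdot\xi')$ is positive definite and integer valued. Hence $\|\xi\|\ge1$ for $\xi\ne0$.

Let $H$ be the $2^m$-th power of a large integer, and set
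$$M_k=H^{1/2^k},\qquad L_1=1,\qquad L_{k+1}=3mnr\,L_kM_k.$$
Then $L_kM_k^2\lesssim H$. For $k=1,\dots,m$, choose a *digit* $\xi_k\in\mathcal O^n$ with entries of size at most $M_k$, and a trace-zero $c_k\in\mathcal O$ of size at most $H$. There are $\gtrsim H^{rD_--m}$ choices in total. Each choice defines
$$x=\sum_{l\le m}L_l\xi_l,\qquad v_k=\sum_{l<k}L_l\xi_l,\qquad y_k=c_k+L_k\,\xi_k\cdot\xi_k+2\xi_k\cdot v_k.$$
All entries of $x$ and $y$ have size $O(H)$, and $\|v_k\|\le L_k/3$.

For a different choice, marked by primes, let
$$z_k=y_k'-y_k-2\xi_k\cdot(x'-x).$$
We claim that some $z_k$ is nonzero and has size $O(H)$. If all digits agree, then $z_k=c_k'-c_k$ and the claim holds. Otherwise take the largest $k$ with $\zeta=\xi_k'-\xi_k\ne0$. Expanding gives
$$z_k=c_k'-c_k+L_k\,\zeta\cdot\zeta+2\zeta\cdot v_k'.$$
This has size $O(H)$, and its trace is at least $L_k\|\zeta\|^2-\frac23L_k\|\zeta\|>0$. The claim follows, so $|z|\gtrsim H^{1-r}$.

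Assign to each choice the bounded point $(x/H,y/H^2)\in\mathbb R^n\times\mathbb R^m$ and the linear map
$$(X,Y)\mapsto(Y_k-2\xi_k\cdot X/H)_{k\le m}.$$
This map has rank $m$ and bounded norm. It separates its own point from every other by $\gtrsim H^{-r-1}$. For a large constant $C$, every one of the maps separates $\mathbf x^\star=(0,(C,0,\dots,0))$ from all the points by at least $1$.

Now scale and translate the points into $[0,1]^d$, and replace each map by an orthonormal basis of its row space. The separations shrink by at most a constant factor. Choosing $H\asymp\delta^{-1/(r+1)}$ gives $\gtrsim\delta^{-(rD_--m)/(r+1)}$ points satisfying (1). For large $r$ this exponent exceeds $D$, and we discard the excess points. ∎

### A.3 The Upper Bound for Flats

A *configuration* $X$ is a finite sequence of triples $(x_i,y_i,B_i)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^{m\times n}$. Its *offsets* are
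$$z_{ij}=y_i-y_j-B_j(x_i-x_j).$$
For any member with index $0$,
$$z_{ij}=z_{i0}-z_{j0}-(B_j-B_0)(x_i-x_j).\tag{3}$$

The *diameter* of $X$ is the largest of all $|x_i-x_j|$, $\|B_i-B_j\|$ and $|z_{ij}|$. For an invertible $m\times m$ matrix $\Theta$, call $X$ *$\Theta$-separated* if $|\Theta z_{ij}|\ge1$ whenever $i<j$. Let $N(\Theta)$ be the largest length of a $\Theta$-separated configuration of diameter at most $1$.

We use two symmetries.

- *Translation*, $(x,y,B)\mapsto(x-x_0,\,y-B_0x-y_0,\,B-B_0)$, preserves offsets. So a configuration of bounded diameter may be assumed to have bounded coordinates. Packing the points $(x_i,y_i)$ then gives $N(\Theta)\lesssim(1+\|\Theta\|)^{n+m}$.
- *Rescaling by $(u,T)$*, $(x,y,B)\mapsto(x/u,\,Ty/u,\,TB)$, multiplies offsets by $T/u$. It turns a $\Theta$-separated configuration into a $u\Theta T^{-1}$-separated one.

Throughout this subsection, fix $\kappa$ and assume
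$$n\ge m+2,\qquad\kappa\ge\max\{n+5m+4,\ 2^m(3m+3)\}.\tag{4}$$
Let $\rho_1\ge\dots\ge\rho_m$ denote singular values, and define
$$\Phi(\Theta)=\prod_{k=1}^m\max\{1,\rho_k(\Theta)\}^{\kappa/2^k},\qquad q=\kappa2^{-m},\qquad p=\kappa-q.$$
We will prove $N(\Theta)\lesssim\Phi(\Theta)$ by counting, in two ways, the pairs whose offsets are both small.

**Lemma 4.** *Let $X$ be $\Theta$-separated with $|x_i-x_j|,\|B_i-B_j\|\lesssim1$. Suppose all offsets lie in an ellipsoid $\mathcal E$ whose semi-axes are $\gtrsim1$. Then $|X|\lesssim\operatorname{vol}(\mathcal E)N(\Theta)$.*

*Proof.* Split $X$ into $O(1)$ groups in which $x$ and $B$ vary by at most $1/2$. In each group fix a member $0$. Split the group into $O(\operatorname{vol}\mathcal E)$ parts in which $z_{i0}$ varies by at most $1/2$. By (3), each part has diameter at most $1$. ∎

For $\lambda\in\mathbb R^m$ put $\Lambda=\max\{1,|\lambda|\}$. Let $T_\lambda$ stretch the direction of $\lambda$ by $\Lambda$ and fix its orthogonal complement.

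**Lemma 5.**

*(a) If $u\le1$, $\|T^{-1}\|\le1$ and $\rho_m(\Theta)\ge\|T\|/u$, then $\Phi(u\Theta T^{-1})\le u^p|\det T|^{-q}\Phi(\Theta)$.*

*(b) If $\rho_m(\Theta)\ge1$ and $h=|\Theta^{-\rm T}\lambda|$, then*
$$\Phi(\Theta/\Lambda)\,\Phi(\Theta T_\lambda^{-1})\le(1+h)^{2\kappa}\Lambda^{-\kappa}\Phi(\Theta)^2.$$

*Proof.* (a) All singular values of $u\Theta T^{-1}$ are at least $1$. The ratios $\rho_k(\Theta T^{-1})/\rho_k(\Theta)$ are at most $1$ and have product $|\det T|^{-1}$. The exponents in $\Phi$ are at least $q$ and sum to $p$.

(b) Put $r_k=\ln\rho_k(\Theta)$, $r_k'=\ln\rho_k(\Theta T_\lambda^{-1})$, $a_k=r_k-r_k'$ and $g=\ln(1+h)$. The matrix $\Theta T_\lambda^{-2}\Theta^{\rm T}$ is $\Theta\Theta^{\rm T}$ minus a positive semidefinite matrix of rank at most one. Interlacing gives $a_k\ge0$, and $r_k'\ge r_{k+1}$ for $k<m$.

Determinants give $\sum_ka_k=\ln\Lambda$. Also $r_m'\ge-g$, since $\|T_\lambda\Theta^{-1}\|\le1+h$. Telescoping yields
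$$\sum_{j\ge k}a_j\le\min\{r_k,\ln\Lambda\}+g.$$
Therefore
$$\ln\frac{\Phi(\Theta)^2}{\Phi(\Theta/\Lambda)\Phi(\Theta T_\lambda^{-1})}\ge\sum_k\frac\kappa{2^k}\big(\min\{r_k,\ln\Lambda\}+a_k-g\big)\ge\kappa\sum_ja_j\Big(2^{-j}+\sum_{k\le j}2^{-k}\Big)-2\kappa g.$$
The last bracket equals $1$ for every $j$, which proves (b). ∎

This last identity is the reason for the weights $2^{-k}$.

**Lemma 6 (few close pairs).** *Suppose $N(\Theta')\le Q\,\Phi(\Theta')$ whenever $\|\Theta'\|\le\|\Theta\|$. Let $X$ be $\Theta$-separated, and let $\tau>0$ satisfy $\rho_m(\Theta)\ge\tau^{-\kappa}$. Then the number of pairs $i<j$ with*
$$|x_i-x_j|,\ \|B_i-B_j\|\lesssim1,\qquad|z_{ij}|,\ |z_{ji}|\le\tau$$
*is $\lesssim\tau^{2m+1}|X|\,Q\,\Phi(\Theta)$.*

*Proof.* If $\tau\ge1$, then by (3) and Lemma 4 each $j$ has $\lesssim\tau^mN(\Theta)$ partners. So assume $\tau<1$.

*Localization.* For each $(x_0,y_0,B_0)$ with integer entries, consider the cell of triples whose translated coordinates are bounded by a large constant. Every counted pair lies in a common cell, and every triple lies in $O(1)$ cells. We may therefore assume that $X$ has bounded coordinates. Lemma 4 then gives $|X|\lesssim Q\Phi(\Theta)$.

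*Fourier inversion.* Let $\varphi\ge0$ be smooth on $\mathbb R^m$, positive on the closed unit ball, and supported in the open ball of radius $2$. The number of counted pairs is $\lesssim\tau^{2m}I$, where
$$I=\sum_{i<j}\Big[\tau^{-m}\varphi(z_{ij}/\tau)-|\det2\Theta|\,\varphi(2\Theta z_{ij})\Big]\tau^{-m}\varphi(z_{ji}/\tau).$$
Indeed, the subtracted terms vanish by separation. Fourier inversion gives
$$I=\iint\big[\hat\varphi(\tau\lambda)-\hat\varphi(\Theta^{-\rm T}\lambda/2)\big]\hat\varphi(\tau\lambda')F(\lambda,\lambda')\,d\lambda\,d\lambda',\tag{5}$$
where $F(\lambda,\lambda')=\sum_{i<j}e(\lambda\cdot z_{ij}+\lambda'\cdot z_{ji})$.

*Bounding $F$.* Put $\Lambda'=\max\{1,|\lambda'|\}$. Apart from terms that depend on only one index, the phase is
$$-(x_i,\,B_i^{\rm T}\lambda')\cdot(B_j^{\rm T}\lambda,\,x_j).$$
By the double large sieve, the sum over any product $U\times V$ of index sets is
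$$\lesssim(\Lambda\Lambda')^{n/2}\sqrt{|U||V|MM'}.$$
Here $M$ is the largest size of a subconfiguration in which $x$ varies by $O(1/\Lambda)$ and $B^{\rm T}\lambda'$ by $O(1)$. The number $M'$ is defined with $\lambda$ and $\lambda'$ exchanged.

Rescale the first subconfiguration by $(1/\Lambda,T_{\lambda'})$ and the second by $(1/\Lambda',T_\lambda)$. Lemma 4 gives
$$M\lesssim\Lambda^m\Lambda'\,Q\,\Phi(\Theta T_{\lambda'}^{-1}/\Lambda),\qquad M'\lesssim\Lambda'^m\Lambda\,Q\,\Phi(\Theta T_\lambda^{-1}/\Lambda').$$
If $\Lambda\Lambda'\le\rho_m(\Theta)$, apply Lemma 5(a) to both factors and set $W=1$. Otherwise use Lemma 5(b) and the monotonicity of $\Phi$ in the singular values, and set $W=\Lambda'^{\kappa/2}(1+h)^\kappa$. Since $(\kappa-n-m-1)/2\ge m+5/2$, in both cases the sum over $U\times V$ is
$$\lesssim\sqrt{|U||V|}\;Q\,\Phi(\Theta)\,(\Lambda\Lambda')^{-m-5/2}\,W.$$

To impose $i<j$, bisect the index range recursively to depth $J=\lceil(m+2)\log_2(\Lambda\Lambda')\rceil$. The pairs first separated at a given depth form products $U\times V$ with $\sum\sqrt{|U||V|}\le|X|$. At most $|X|^22^{-J}$ pairs are never separated. Hence
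$$|F(\lambda,\lambda')|\lesssim|X|\,Q\,\Phi(\Theta)\,(\Lambda\Lambda')^{-m-2}\,W.$$

*Integration.* Note that $h\le\tau|\lambda|$. Where $\Lambda\Lambda'\le\rho_m(\Theta)$, the bracket in (5) is $O(\tau\Lambda)$. This region contributes $\lesssim\tau|X|Q\Phi(\Theta)$.

Elsewhere, the bracket is $O((1+h)^{-\kappa})$ by rapid decay, and $\Lambda^{-1}\le\Lambda'/\rho_m(\Theta)$. This region contributes at most a constant times $|X|Q\Phi(\Theta)$ times
$$\frac1{\rho_m(\Theta)}\int\Lambda^{-m-1}d\lambda\int|\hat\varphi(\tau\lambda')|\,\Lambda'^{\kappa/2-m-1}d\lambda'\lesssim\frac{\tau^{-\kappa/2}}{\rho_m(\Theta)}\le\tau.$$
Thus $I\lesssim\tau|X|Q\Phi(\Theta)$. ∎

**Types of pairs.** Now let $X$ have diameter at most $1$, and fix $0<\tau<1$. We assign a *type* $(u,T)$ to each pair $i<j$.

Let $u$ be the smallest power of two that is at least $\max\{|x_i-x_j|,\tau\}$.

Apply Gram–Schmidt to the rows of $B_i-B_j$, always selecting the row with the largest residual. This gives a permutation matrix $\Pi$ and a unit lower triangular matrix $L$ with entries in $[-1,1]$. The rows of $L^{-1}\Pi(B_i-B_j)$ are $h_ke_k$, where the $e_k$ are orthonormal and $0\le h_k\le1$.

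Put $t_k=\lceil1/\max\{h_k,\tau\}\rceil$. Round the entries of $\operatorname{diag}(t_k)L^{-1}$ to integers, obtaining $T_0$. This is $\operatorname{diag}(t_k)$ times a bounded unit triangular matrix, so $\|T_0^{-1}\|\le C_1$ for a constant $C_1$. Set $T=C_1T_0\Pi$. Then
$$\|T(B_i-B_j)\|\lesssim1,\qquad\|T^{-1}\|\le1,\qquad\|T\|\lesssim1/\tau,\qquad\|T\|\le|\det T|\asymp\prod_kt_k.$$
Given the $t_k$, there are $\lesssim\prod_kt_k^{k-1}$ possible matrices $T$. Consequently
$$\sum_T|\det T|^{-m-1}\lesssim1.\tag{6}$$

**Lemma 7 (many close pairs).** *Let $\ell$ be an integer with $1\le\ell\le n-m-1$. There is a constant $C$ such that, if $|X|\ge C\tau^{-(n-\ell+m\ell+m)}$, then*
$$\sum_{i<j:\ |z_{ij}|,|z_{ji}|\le C\tau}u^{-(n-\ell)}|\det T|^{\ell-1}\gtrsim\tau^{2m}|X|^2,$$
*where $(u,T)$ is the type of the pair.*

*Proof.* Translate $X$ to have bounded coordinates. Let $V$ be a uniformly random $\ell$-dimensional subspace of $\mathbb R^n$. Write $P$ and $P^\perp$ for the projections onto $V$ and $V^\perp$. Label each triple by rounding
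$$(P^\perp x,\ BP,\ y-BPx)$$
to a grid of mesh $\tau$. There are $\lesssim\tau^{-(n-\ell+m\ell+m)}$ labels. By Cauchy–Schwarz, for every $V$ the number of pairs $i<j$ sharing a label is
$$\gtrsim\tau^{n-\ell+m\ell+m}|X|^2.\tag{7}$$
Both offsets of such a pair are $O(\tau)$, because
$$z_{ij}=(y_i-B_iPx_i)-(y_j-B_jPx_j)+(B_i-B_j)Px_i-B_jP^\perp(x_i-x_j).$$
After taking expectations in (7), it suffices to show that a fixed pair shares a label with probability
$$\lesssim(\tau/u)^{n-\ell}\prod_k(\tau t_k)^{\ell-1}.\tag{8}$$

Sharing a label implies $|P^\perp(x_i-x_j)|\lesssim\tau$ and $h_k|Pe_k|\lesssim\tau$ for all $k$. For a large constant $C_2$, let $\mathcal K=\{k:h_k\ge C_2\tau\}$. Choose a unit vector $v$ as follows.

- If $|x_i-x_j|\ge C_2\tau$, let $v$ be the direction of $x_i-x_j$. If the pair can share a label at all, then $|v\cdot e_k|\le|P^\perp v|+|Pe_k|\lesssim1/C_2$ for $k\in\mathcal K$.
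- Otherwise $u\asymp\tau$, and we take $v$ orthogonal to all the $e_k$.

In either case, sharing a label implies $|P^\perp v|\lesssim\tau/u$, which has probability $\lesssim(\tau/u)^{n-\ell}$. Moreover, the projections $e_k'$ of $e_k$ onto $v^\perp$, for $k\in\mathcal K$, have Gram matrix within $1/2$ of the identity.

Write $V=O^{-1}V_0$, with $V_0$ fixed and $O$ a uniformly random orthogonal matrix. Condition on $Ov$, which determines $|P^\perp v|$. Then $O$ is a uniformly random isometry from $v^\perp$ to $(Ov)^\perp$.

Choose an $(\ell-1)$-dimensional subspace of $V_0\cap(Ov)^\perp$. The projection of $Oe_k'$ onto it has length at most $|Pe_k|$. Since $(\ell-1)+|\mathcal K|<n-1$, these projections have a bounded joint density by Section A.1. So the conditional probability of sharing a label is $\lesssim\prod_{k\in\mathcal K}(\tau/h_k)^{\ell-1}$. As $\tau t_k\gtrsim1$ for $k\notin\mathcal K$, this proves (8). ∎

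**Proposition 8.** *Under (4), $N(\Theta)\lesssim\Phi(\Theta)$ for all invertible $\Theta$.*

*Proof.* We use induction on $m$ with $n$ and $\kappa$ fixed. Condition (4) persists when $m$ decreases.

Fix $Z>0$ and let $Q=\sup_{\|\Theta\|\le Z}N(\Theta)/\Phi(\Theta)$, which is finite. We must bound $Q$ independently of $Z$. Choose $\Theta$ with $\|\Theta\|\le Z$ and a $\Theta$-separated $X$ of diameter at most $1$ such that
$$|X|\ge Q\,\Phi(\Theta)/2.\tag{9}$$
Let $\ell=\min\{\lfloor q\rfloor-3m-1,\ n-m-1\}$. By (4),
$$\ell\ge1,\qquad q\ge\ell+3m+1,\qquad p\ge n-\ell+2m+2.\tag{10}$$
For the last inequality, use $\kappa\ge n+5m+4$ if the first term of the minimum is selected, and $p\ge q\ge3m+3$ otherwise.

Let $\tau$ be a small constant. Suppose that $|X|$ is large enough for Lemma 7 and that $\rho_m(\Theta)\ge\tau^{-\kappa-3}$.

Fix a type $(u,T)$ and rescale $X$ by it. The pairs of this type counted in Lemma 7 now have bounded differences in $x$ and $B$. Their offsets are at most $C\tau|\det T|/u$. The matrix $\Theta'=u\Theta T^{-1}$ satisfies $\|\Theta'\|\le Z$ and
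$$\rho_m(\Theta')\ge u\rho_m(\Theta)/\|T\|\ge\tau^{-\kappa}.$$
So Lemma 6, Lemma 5(a) and (9) bound the number of these pairs by a constant times
$$(\tau|\det T|/u)^{2m+1}\,u^p|\det T|^{-q}\,|X|^2.$$
Summing over types in Lemma 7 gives
$$\tau^{2m}\lesssim\tau^{2m+1}\sum_uu^{p-n+\ell-2m-1}\sum_T|\det T|^{\ell+2m-q}\lesssim\tau^{2m+1},$$
by (6) and (10). The constants do not depend on $\tau$, $Z$ or $Q$. We fix $\tau$ small enough that this is a contradiction.

Therefore $|X|\lesssim1$ or $\rho_m(\Theta)\lesssim1$. In the first case, (9) gives $Q\lesssim1$.

In the second case, the singular value decomposition lets us assume $\Theta=\operatorname{diag}(\rho_1,\dots,\rho_m)$. Split $X$ into $O(1)$ parts in which $\rho_m|z_{ij}|\le1/2$. If $m=1$, each part has one element. If $m>1$, delete the last coordinate of $y$ and the last row of $B$. Each part becomes $2\operatorname{diag}(\rho_1,\dots,\rho_{m-1})$-separated, so by induction it has $\lesssim\Phi(\Theta)$ elements. Again (9) gives $Q\lesssim1$. ∎

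*Proof of Theorem 3(b).* The points are $\delta$-separated, so $N\lesssim\delta^{-d}$. Put $\kappa=d+4m+4=n+5m+4$. If $\kappa2^{-m}\le4m+4$, then $D_+=d$ and we are done. Otherwise (4) holds.

By Cauchy–Binet, each $A_j$ has an $m\times m$ minor of absolute value $\gtrsim1$. Keep a constant fraction of the indices for which this minor uses the same columns, and call those coordinates $y$. Then $A_j=U_j(-B_j,\ I)$ with $\|U_j\|\le1$ and $\|B_j\|\lesssim1$.

By (1), the resulting configuration is $\delta^{-1}I$-separated, and its diameter is bounded. Lemma 4 and Proposition 8 give
$$N\lesssim\Phi(\delta^{-1}I)=\delta^{-(1-2^{-m})\kappa}.\qquad∎$$

### A.4 The Information Gain Bounds

*Proof of Theorem 1(a).* Fix $0<D<D_-$ and put $\delta=S^{-1/(2\nu+D)}$. Take the configuration of Theorem 3(a), so that $S/N\le\delta^{-2\nu}$.

Let $\psi$ be a smooth function supported in the open unit ball, with $\psi(0)=1$. The function $\psi(A_j(\mathbf x-\mathbf x_j)/\delta)$ equals $1$ at $\mathbf x_j$ and vanishes at all the other points, including $\mathbf x^\star$. By Sobolev scaling, its squared RKHS norm is $O(\delta^{-2\nu})$.

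Suppose all observations are made at these points, with $O(S/N)$ of them at $\mathbf x_j$. Then (2) gives
$$\sigma_{A_j}^2(\mathbf x_j\mid\text{data})\gtrsim\delta^{2\nu}.\tag{11}$$
Cycling through the pairs $(\mathbf x_j,A_j)$ yields $\Gamma_S\gtrsim S\delta^{2\nu}=S^{D/(2\nu+D)}$. Let $D\uparrow D_-$. ∎

*Proof of Theorem 1(b).* Fix a non-integer $\alpha\in(0,\nu)$. By Sobolev embedding, the unit ball of the Matérn RKHS on $\mathbb R^m$ is bounded in the Hölder space $C^\alpha$.

Consider the steps $j$ whose posterior standard deviation is at least $\varepsilon\in(0,1]$. By (2), each has a function $g_j(\mathbf x)=G_j(A_j\mathbf x)$ with
$$\|G_j\|_{C^\alpha}\lesssim1,\qquad g_j(\mathbf x_j)\ge\varepsilon,\qquad\sum_{i<j}g_j(\mathbf x_i)^2\le\sigma^2.$$
Let $\eta=c\varepsilon$ for a small constant $c$. At most $\sigma^2/\eta^2$ earlier steps $i$ have $|g_j(\mathbf x_i)|>\eta$. Greedy coloring therefore splits the steps into $O(\varepsilon^{-2})$ classes, within which $|g_j(\mathbf x_i)|\le\eta$ for $i<j$.

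*Case $\nu\le1$.* Within a class, Hölder continuity gives $|A_j(\mathbf x_i-\mathbf x_j)|\gtrsim\varepsilon^{1/\alpha}$ for $i<j$. By Theorem 3(b), the class has $\lesssim\varepsilon^{-D_+/\alpha}$ members.

*Case $\nu>1$.* Split a class into cubes of side $\eta^{1/\alpha}$, and fix one cube. Let $P_j$ be the Taylor polynomial of $g_j$ at $\mathbf x_j$, of degree $\lfloor\alpha\rfloor$. These polynomials lie in a space of fixed dimension $J$. For a suitable constant $C$, the polynomial $P_j$ belongs to the symmetric convex body
$$\mathcal V_j=\{P:\ |P|\le C\text{ on the cube},\ \ |P(\mathbf x_i)|\le C\eta\text{ for earlier members }i\text{ in the cube}\}.$$
Since $P_j(\mathbf x_j)\ge\varepsilon$, adding the constraint at $\mathbf x_j$ multiplies the volume by at most $JC\eta/\varepsilon\le1/2$. Indeed, the central section is the largest parallel section, and the body contains the double cone over it with vertices $\pm P_j$.

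Every such body contains $\eta$ times the initial one. So each cube holds $O(\ln(2/\varepsilon))$ members of the class.

*Summation.* Let $D=D_+$ in the first case and $D=d$ in the second. The number of steps with standard deviation at least $\varepsilon$ is $\lesssim\varepsilon^{-2-D/\alpha}\ln(2/\varepsilon)$. Summing over dyadic $\varepsilon\ge S^{-\alpha/(2\alpha+D)}$, and bounding the remaining steps by this threshold, gives $\Gamma_S\lesssim S^{D/(2\alpha+D)}\ln S$. Let $\alpha\uparrow\nu$. ∎

### A.5 The Regret Bound

*Proof of Theorem 2.* Use the configuration from the proof of Theorem 1(a). Let $\mathbb X=\{\mathbf x_1,\dots,\mathbf x_N,\mathbf x^\star\}$, and let the expert cycle through $A_1,\dots,A_N$.

Call $j$ *light* if $\mathbf x_j$ is evaluated at most $16S/N$ times during the run. At most $N/8$ indices are not light. So all but $S/16+o(S)$ of the batches $s>S/2$ use a light index.

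In such a batch, (11) shows that the expert's standard deviation at $\mathbf x_j$ is at least $\varepsilon=c_1\delta^\nu$, for a constant $c_1>0$. The bump $\psi((\mathbf x-\mathbf x_j)/\delta)$ on $\mathbb R^d$ gives the same bound for the AI.

Define
$$f^\star=\Delta\cdot\mathbf 1_{\{\mathbf x^\star\}},\qquad\Delta=\min\{c_2,\ b\varepsilon/4\}.$$
Every $A_j$ separates $\mathbf x^\star$ from the other points by $c_0$. Hence $f^\star$ is the restriction of a bump of width $c_0$ in each of the $N+1$ spaces. Its norms are at most $1$ if $c_2$ is small.

Apply the confidence bound to each kernel with failure probability $S^{-2}$. With probability at least $1-1/S$, the radii $\hat w$ and $\breve w$ are valid throughout. We work on this event.

Consider a batch $s>S/2$ with light index $j$, and a UCB agent whose multiplier $b_s\ge b$ is at least twice its confidence radius. Suppose $\mathbf x^\star$ has been evaluated $t\ge1$ times. The agent's acquisition value is at least $b_s\varepsilon/2$ at $\mathbf x_j$. At $\mathbf x^\star$ it is at most
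$$\Delta+\frac{3b_s\sigma}{2\sqrt t}\le\frac{b_s\varepsilon}4+\frac{3b_s\sigma}{2\sqrt t}.$$
So the agent can propose $\mathbf x^\star$ only if $t\le36\sigma^2/\varepsilon^2$. Each such proposal increases $t$, so this happens in $O(\varepsilon^{-2})=o(S)$ of these batches.

For large $S$, at least $S/3$ batches remain. Applying the argument to the expert proves (a), and applying it to both agents proves (b). ∎

### A.6 Discussion of Limitations

We do not determine the exact exponent. For $\nu\le1$ the additive gap of at most $4m+4$ remains, and the upper bound improves on $d$ only when $d>(2^m-1)(4m+4)$. For $\nu>1$ the gap is $(d-m)/2^m$, which is small only when $m$ is at least about $\log_2d$. Squared exponential kernels and nonlinear features are not covered.

The lower bounds use a worst-case sequence of features, which need not resemble features fitted to data. In Theorem 2 the domain depends on the horizon, and the expert explores at a constant multiple of the calibrated level or more. The theorem makes no claim about an expert who under-explores.
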